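# Worst-Case Lattice Hardness of Joint Community Detection and Angular Synchronization near the Percolation Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper derives a statistical-computational gap for joint community detection and angular synchronization from the worst-case quantum hardness of lattice problems. We study the stochastic group block model with comparable edge probabilities inside and across communities, and Singer's outlier model. Rotations are planar and are given to finite but high precision. The mean number of clean edges at a node is $1+\varepsilon$, with $\varepsilon\to0$.

Let $\varepsilon=n^{-\eta}$ with $0<\eta\le1/20$. At a suitable precision, exhaustive search synchronizes a fraction $\Omega(\varepsilon^2)$ of the nodes. However, a polynomial-time algorithm that beats, by a large constant factor, the bound valid *below* the percolation threshold would give a polynomial-time quantum algorithm for the shortest vector problem with polynomial approximation factor. The proof is a reduction from learning with errors (LWE), and it applies to all algorithms. If LWE is exponentially hard, the gap in Singer's model on the complete graph is already present at $\varepsilon=(\log\log n)^{-2}$. If LWE with quasi-polynomial modulus is almost exponentially hard, then for a fixed number of communities and slightly higher precision the optimal running time is $\exp(n^{\eta+o(1)})$.

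**Keywords:** Community detection, group synchronization, stochastic block model, statistical-computational gap, learning with errors, worst-case to average-case reduction

## 1 Introduction

In joint community detection and group synchronization, each node of a network has a hidden community and a hidden group element. An edge inside a community reports the relative group element of its endpoints. An edge between communities reports a uniformly random element. Fan, Khoo and Zhao [10] introduced this model for class averaging in cryo-electron microscopy, where the group consists of planar rotations. It extends Singer's outlier model for angular synchronization [27].

Chen, Cheng and So [5] asked whether the two hidden structures can be recovered together efficiently. They gave a nearly linear time generalized power method for a range of logarithmic degrees. Semidefinite and spectral methods are analyzed in [10, 11], and methods based on consistent cycles in [19, 20]. Statistical limits are studied in [6, 12, 27]. Fan and Zhao [12] point out a substantial distance between these limits and the known algorithms. This raises a basic question: *whenever the group labels make recovery possible, can an efficient algorithm use them?*

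Existing evidence for negative answers to such questions is of two kinds. Low-degree lower bounds, such as those for Gaussian synchronization [17, 21] and for block models [7], restrict the class of algorithms. Reductions from planted clique [3, 15] assume that another random graph problem is hard. Worst-case lattice assumptions have been used for Gaussian mixtures [4], average-case $k$-SUM [2] and sparse noisy linear equations [1]. To our knowledge, they have not been connected to the outlier model or to a block model on a sparse graph.

### 1.1 Contributions

We answer the question negatively, under lattice assumptions, just above the percolation threshold of the clean edges. Let $1+\varepsilon$ be the mean clean degree, $K$ the number of communities, and $D$ the order of the mean total degree. Rotations lie in the subgroup of $\mathcal{SO}(2)$ of prime order $L=2^b$. The results are governed by
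$$h=\varepsilon^{-1}\log D,$$
which is, up to constants, the entropy of the hidden structure per independent clean cycle. We require $\varepsilon\to0$ and $h\gg\log n$. Assumption 1 lists all conditions.

- **A reduction from LWE.** Suppose $b=O(h)$. Any algorithm that finds the relative rotation of a random pair of nodes with probability above $C/(\varepsilon n)$ solves LWE with polynomial modulus in dimension $\Theta(h/\log h)$. When the edge probabilities inside and across communities are equal, a corresponding statement holds for community detection alone.
- **The statistical threshold.** For $b\le ch$, no estimator exceeds that success probability. For $b\ge Ch$, exhaustive search succeeds with probability $\Omega(\varepsilon^4/K)$, which is larger by a power of $n$.
- **A nearly matching algorithm.** For $b\ge Ch\log n$, the same success probability is reached in time $2^{O(h\log n)}$.

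These results concern partial recovery and planar rotations of superpolynomial order. They do not cover fixed $\varepsilon$, the logarithmic degrees of [5], or $\mathcal{SO}(d)$ with $d\ge3$.

The cryptographic tools are adapted from earlier work. We use the search-to-decision reduction for subset sum of Impagliazzo and Naor [16] (see also [24]), lossy LWE instances [14, 25], and the treatment of digits and carries in [23]. The new step is to show that the planted model decomposes into a sequence of subset sums, each with a solution that stays unpredictable given the graph and all previous solutions.

### 1.2 Organization

Section 2 states the published results that we use. Section 3 defines the models and the scores. Section 4 describes the reduction, and Section 5 states the results and proves the main theorem. Section 6 gives the algorithm, and Section 7 concludes. The remaining proofs are in the Appendix.

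### 1.3 Notations

We write $[n]=\{1,\dots,n\}$, and $\log$ has base two. The letters $c,C$ denote positive constants that may change between occurrences. All constants depend at most on the constant $\gamma$ of Section 3.1, and $n$ is sufficiently large. "With high probability" means with probability $1-o(1)$. The cycle rank $\nu(F)$ of a graph $F$ is its number of edges, minus its number of vertices, plus its number of components.

## 2 Preliminaries

#### Random graphs near criticality

**Proposition 1** ([8, 9, 22]). *Let $\varepsilon\to0$ and $\varepsilon^3m\to\infty$. With high probability, the largest component of the Erdős–Rényi graph $\mathbb G(m,(1+\varepsilon)/m)$ has the following properties. Its 2-core has $(2+o(1))\varepsilon^2m$ edges and cycle rank $(2/3+o(1))\varepsilon^3m$. It contains a cycle of length at least $\varepsilon^2m$. Its diameter is $(3+o(1))\varepsilon^{-1}\ln(\varepsilon^3m)$.*

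#### Learning with errors

In the problem $\mathrm{LWE}(\ell,Q)$, a secret $\mathbf s\in\mathbb Z_Q^\ell$ is drawn uniformly. The task is to distinguish independent samples $(\mathbf a,\langle\mathbf a,\mathbf s\rangle+\omega \bmod Q)$ from uniform samples. Here $\mathbf a\in\mathbb Z_Q^\ell$ is uniform, and $\omega$ is an $\mathcal N(0,\ell)$ variable rounded to the nearest integer. The *advantage* of an algorithm is the difference between its two acceptance probabilities. Its *cost* is its running time divided by its advantage.

**Proposition 2** (Regev [26]). *Let $Q=Q(\ell)\ge\ell$ be a polynomially bounded prime. If $\mathrm{LWE}(\ell,Q)$ has an algorithm of polynomial cost, then a polynomial-time quantum algorithm solves the decisional shortest vector problem GapSVP, within a factor $\widetilde O(\sqrt\ell\,Q)$, on every lattice of dimension $\ell$.*

#### Heavy Fourier coefficients

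**Proposition 3** (Goldreich–Levin [13]). *Given query access to $f:\{0,1\}^N\to\{0,1\}$ and $\delta>0$, one can compute in time $\mathrm{poly}(N,1/\delta)$ a list of $O(\delta^{-2})$ sets. With probability at least $1/2$, the list contains every $S\subseteq[N]$ with $|\mathbb E_{\mathbf r}f(\mathbf r)(-1)^{\sum_{i\in S}r_i}|\ge\delta$.*

## 3 Problem formulation

### 3.1 The probabilistic models

Identify $\mathbb Z_L$ with the rotations by multiples of $2\pi/L$. Each node $i\in[n]$ has an independent uniform rotation $\theta_i\in\mathbb Z_L$ and an independent uniform community $\sigma_i\in[K]$. Put $m=n/K$. Given $\sigma$, pairs of nodes are joined independently in one of two ways.

- **The joint model.** Here $2\le K\le\sqrt n$. A pair within a community is a *clean edge* with probability $p$. A pair across communities is an *outlier* with probability $q$. We assume $1/\gamma\le q/p\le\gamma$ for a constant $\gamma$, and set $D=K$.
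- **Singer's model.** Here $K=1$. A pair is a clean edge with probability $p$, an outlier with probability $q$, and absent otherwise. We assume $p\le q\le1-p$, and set $D=1+q/p$. The case $q=1-p$ is the complete graph.

The joint model is the stochastic group block model of [5, 10] over $\mathbb Z_L$, with independent community labels in place of exactly equal sizes. In both models $n(p+q)=O(D)$.

Let $G$ be the graph of all edges and $H$ the graph of clean edges. Each edge carries a label $y_{ij}=-y_{ji}$. It equals $\theta_i-\theta_j$ on a clean edge, and it is independent and uniform on an outlier. The observation is $A=(G,y)$. A subgraph of $G$ is *consistent* if the labels sum to zero around each of its cycles.

**Assumption 1.** The order $L=2^b$ is a prime with $n^3\le L\le2^n$. The probabilities $p,q$ are rationals of polynomial bit length, and
$$p=\frac{1+\varepsilon}{m},\qquad m^{-1/10}\le\varepsilon=o(1),\qquad h:=\frac{\log D}{\varepsilon}\gg\log n .$$

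This assumption is in force throughout, and all parameters are known to the algorithms. Its last condition makes $2^{-ch}$ smaller than every inverse polynomial in $n$.

### 3.2 The metric of estimation

An estimator receives $A$ and a uniformly random pair of distinct nodes $u,v$. It outputs a rotation $\hat z\in\mathbb Z_L$ and a number $f\in[-1,1]$. Its scores are
$$\mathrm{Rot}=\Pr(\hat z=\theta_u-\theta_v),\qquad \mathrm{Com}=\mathbb E\Big[f\cdot\Big(\mathbf 1\{\sigma_u=\sigma_v\}-\frac1K\Big)\Big].$$
Both scores respect the symmetries of the model. Recovering a fraction $\rho$ of each community, up to a common rotation, gives $\mathrm{Rot}\gtrsim\rho^2/K$.

For comparison, suppose that $p=(1-\varepsilon)/m$. Then $u$ and $v$ are connected in $H$ with probability at most $\sum_{s\ge1}(1-\varepsilon)^s/n$. Hence every estimator has $\mathrm{Rot}\le1/(\varepsilon n)+1/L$ below the threshold.

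**Definition 1.** An estimator is *informative* if
$$\mathrm{Rot}>\frac{C_0}{\varepsilon n},$$
or if, in the joint model with $p=q$,
$$\mathrm{Com}>C_0\sqrt{\frac{\log n}{\varepsilon m}} .$$
The constant $C_0\ge2$ is fixed in Proposition 4.

## 4 A reduction methodology

Near criticality, the cycles of $H$ are made of unbranched paths whose length is of order $1/\varepsilon$. Each such path imposes at most one linear equation on the labels. We remove these equations one at a time.

For $U\subseteq[n]$, let $\mathrm{core}_U(H)$ be obtained by repeatedly deleting vertices outside $U$ of degree at most one. It is an induced subgraph of $H$. It contains every subgraph in which all vertices outside $U$ have degree at least two.

To treat $\mathrm{Rot}$, we take $U=\{u,v\}$ and the target $z=\theta_u-\theta_v$. To treat $\mathrm{Com}$, we take $U=\emptyset$ and $z=\mathbf 1\{\sigma_u=\sigma_v\}$. In both cases put
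$$B=\mathrm{core}_U(H),\qquad k=\Big\lfloor\frac1{120\varepsilon}\Big\rfloor-1 .$$

**Definition 2.** A vertex of $B$ is *plain* if it lies outside $U$ and has degree two in $B$. A *thread* is a component of the subgraph of $B$ induced by the plain vertices. A thread is *long* if it has at least $k+1$ vertices. The *segment* of a long thread is its lexicographically first directed path with $k$ edges.

For $0\le j\le n$, let $F_j$ be the edge set of $B$ with all segments that start at a vertex larger than $j$ removed.

**Definition 3.** The hybrid $X_j=(G,y,u,v,z)$ is generated as in the model, with one change. The edges of $F_j$ are labelled by differences of $\theta$, and all other edges of $G$ get independent uniform labels.

The hybrid $X_n$ has the true distribution. To see this, restore the vertices deleted from $H$ in reverse order. Each adds at most one edge, whose label involves a fresh uniform $\theta_i$. At the other end, no segment is constrained in $X_0$.

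The hybrids $X_{j-1}$ and $X_j$ differ only if a segment $P$ starts at $j$. In that case let $j'$ be its last vertex. Let $\mathbf x\in\{0,\pm1\}^N$, with $N=\binom n2$, be its signed incidence vector, and put
$$Z=\big(G,\,u,\,v,\,\mathbf 1\{\sigma_u=\sigma_v\},\,F_{j-1},\,j'\big).$$
If no segment starts at $j$, put $\mathbf x=Z=\bot$.

We will show that distinguishing $X_{j-1}$ from $X_j$ gives an *inverter* $\mathcal I_j$. It finds $\operatorname{supp}\mathbf x$ from $Z$, a uniform $\mathbf w\in\mathbb Z_L^N$, and the sum $\langle\mathbf w,\mathbf x\rangle$. The following test then detects whether the digits of $\mathbf w$ are LWE samples.

> **Algorithm 1** (LWE test)
>
> **Input:** an array $\xi\in\{0,\dots,Q-1\}^{N\times\tau}$.
> 1. Set $w_e=\sum_{i=1}^\tau\xi_{ei}Q^{i-1}\bmod L$ for $e\in[N]$.
> 2. Draw $j\in[n]$ uniformly. Sample the model independently of $\xi$, and compute $(Z,\mathbf x)$.
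> 3. Accept if $\mathbf x\ne\bot$ and $\mathcal I_j(Z,\mathbf w,\langle\mathbf w,\mathbf x\rangle)=\operatorname{supp}\mathbf x$.

For uniform digits, the inverter succeeds with noticeable probability. For LWE digits, the sum takes too few values to identify the segment.

## 5 Main result

### 5.1 Statement of the main result

The statements apply to both models under Assumption 1.

**Theorem 1** (Main). *There are constants $C_1,c_1>0$ with the following property. Let the integers $\ell\ge1$ and $Q$ satisfy*
$$\log Q\ge C_1\Big(1+\frac bh\Big)\log h,\qquad \ell\log Q\le c_1h. \tag{1}$$
*Then an informative estimator with running time $T$ yields an algorithm for $\mathrm{LWE}(\ell,Q)$ that uses at most $n^2$ samples, runs in time $n^{O(1)}T$, and has advantage $n^{-O(1)}$.*

Two companion theorems locate the statistical threshold and bound the running time from above.

**Theorem 2** (Statistical threshold). *There are constants $C_2,c_2>0$ such that:*

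*(i) if $b\le c_2h$, then no estimator is informative, whatever its running time;*

*(ii) if $b\ge C_2h$, then some estimator has $\mathrm{Rot}=\Omega(\varepsilon^4/K)$.*

**Theorem 3** (Algorithm). *There is a constant $C_3$ such that, if $b\ge C_3h\log n$, an estimator with running time $2^{O(h\log n)}$ has $\mathrm{Rot}=\Omega(\varepsilon^4/K)$. In the joint model it also has $\mathrm{Com}=\Omega(\varepsilon^4/K)$.*

The ratio of $\varepsilon^4/K$ to $1/(\varepsilon n)$ is $\varepsilon^5m\ge\sqrt m$. So these estimators are informative by a polynomial margin.

**Corollary 1.** *Fix $0<\eta\le1/20$.*

*(a) Let $\varepsilon=\Theta(n^{-\eta})$ and $C_2h\le b=O(h)$. Informative estimators exist. If one runs in polynomial time, then GapSVP with some polynomial approximation factor has a polynomial-time quantum algorithm in the worst case.*

*(b) Let $C_2h\le b=O(h)$. Suppose that LWE with any polynomially bounded prime modulus $Q\ge\ell$ requires cost $2^{\Omega(\ell)}$. Then informative estimators exist, but they require time $2^{\Omega(h/\log h)}n^{-O(1)}$. For Singer's model on the complete graph with $\varepsilon=\Theta((\log\log n)^{-2})$, this is $n^{\Omega(\log\log n)}$.*

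*(c) Consider the joint model with $K$ fixed, $\varepsilon=\Theta(n^{-\eta})$ and $C_3h\log n\le b\le h(\log n)^{O(1)}$. Suppose that LWE with any quasi-polynomially bounded prime modulus $Q\ge\ell$ requires cost $2^{\ell^{1-o(1)}}$. Then the optimal time for reaching $\mathrm{Rot}=\Omega(\varepsilon^4)$ is $\exp(n^{\eta+o(1)})$. If $p=q$, the same holds for $\mathrm{Com}=\Omega(\varepsilon^4)$.*

*Proof.* Take the least prime $Q\ge h$ that satisfies the first condition in (1). If $b=O(h)$, then $Q=h^{O(1)}$ and every $\ell\le ch/\log h$ is allowed.

For (a), given $\ell$, take $n=\lceil\ell^{2/\eta}\rceil$ and apply Theorem 1 and Proposition 2. For (b), take the largest allowed $\ell$. On the complete graph $D=1/p$, so $h=\Theta(\varepsilon^{-1}\log n)$. Existence in both parts is Theorem 2(ii).

In (c), $\log Q=(\log n)^{O(1)}$ and the largest allowed $\ell$ is $n^{\eta-o(1)}$. Either target score makes the estimator informative. Theorem 1 gives the lower bound, and Theorem 3 gives the upper bound. ∎

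**Remark 1.** Theorems 1–3 also hold for continuous rotations with small noise. In that version, the angles and the outliers are uniform on $\mathbb R/\mathbb Z$. Clean labels have independent errors uniform on $[0,1/L)$, and a rotation counts as correct if it is within $n^2/L$ of the truth. See Appendix A.4.

### 5.2 Proof of Theorem 1

#### Two properties of the random graph

The following propositions are proved in Appendices A.1 and A.2. The first says that the equations left in $X_0$ are of little use. The second says that a segment cannot be guessed from the rest of the core.

**Proposition 4.** *If $C_0$ is large enough, then under $X_0$ the score of every estimator is at most half of the corresponding bound in Definition 1.*

**Proposition 5.** *There is a constant $c>0$ such that, with $\kappa=ch$, every $j\in[n]$ and every function $\varphi$ satisfy*
$$\Pr\big(\mathbf x\ne\bot,\ \varphi(Z)=\operatorname{supp}\mathbf x\big)\le2^{-\kappa}.$$

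#### From an estimator to an inverter

**Lemma 1.** *An informative estimator with running time $T$ yields algorithms $\mathcal I_1,\dots,\mathcal I_n$ with running time $n^{O(1)}T$. For some $j$ and for uniform $\mathbf w$,*
$$\Pr\big(\mathbf x\ne\bot,\ \mathcal I_j(Z,\mathbf w,\langle\mathbf w,\mathbf x\rangle)=\operatorname{supp}\mathbf x\big)\ge cn^{-9}.$$

*Proof.* Define a test on hybrids. For $\mathrm{Rot}$, accept if $\hat z=z$. For $\mathrm{Com}$, accept with probability $\frac12(1+f\cdot(z-1/K))$. By Proposition 4, the acceptance probabilities under $X_n$ and $X_0$ differ by at least $1/n$. Hence, for some $j$, those under $X_j$ and $X_{j-1}$ differ by at least $n^{-2}$.

Given $Z\neq\bot$, $\mathbf w\in\mathbb Z_L^N$ and $t\in\mathbb Z_L$, define $\mathcal D(Z,\mathbf w,t)\in\{0,1\}$ as follows. Draw $\theta$ uniformly subject to $\theta_j-\theta_{j'}=t$. Label $F_{j-1}$ by differences of $\theta$, and label the other edges of $G$ by $\mathbf w$. Compute $z$ from $\theta$ or from $Z$, and run the test.

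Condition on $(\sigma,G,H,u,v)$, and let $\mathbf w$ be uniform. If $t$ is independent and uniform, the test receives $X_{j-1}$. If $t=\langle\mathbf w,\mathbf x\rangle$, it receives $X_j$. Indeed, the interior vertices of $P$ meet neither $F_{j-1}$ nor $U$. In both experiments, the labels on $P$ and the rotations outside its interior are uniform subject to one equation: the labels on $P$ sum to $\theta_j-\theta_{j'}$.

Let $a_0$ and $a_1$ be the two conditional acceptance probabilities. We have shown that
$$\big|\mathbb E[(a_1-a_0)\mathbf 1\{\mathbf x\ne\bot\}]\big|\ge n^{-2}. \tag{2}$$

The inverter receives $t=\langle\mathbf w,\mathbf x\rangle$. It draws $\zeta\in\mathbb Z_L$ and $g\in\{-k,\dots,k+1\}$ uniformly, and fixes random coins for $\mathcal D$. This defines the Boolean function
$$\Phi(\mathbf r)=\mathcal D(Z,\ \mathbf w+\zeta\mathbf r,\ t+\zeta g),\qquad \mathbf r\in\{0,1\}^N .$$
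For fixed $\mathbf r$ and $g$, the vector $\mathbf w'=\mathbf w+\zeta\mathbf r$ is uniform and independent of $\zeta$. Moreover,
$$t+\zeta g=\langle\mathbf w',\mathbf x\rangle+\zeta\,(g-\langle\mathbf r,\mathbf x\rangle).$$
The integer $g-\langle\mathbf r,\mathbf x\rangle$ has absolute value at most $2k+1<L$, and $L$ is prime. So $\Phi(\mathbf r)$ has mean $a_1$ if $g=\langle\mathbf r,\mathbf x\rangle$, and mean $a_0$ otherwise. The range of $g$ has even length and contains $\langle\mathbf r,\mathbf x\rangle$. Therefore
$$\mathbb E\big[(-1)^g\,\Phi(\mathbf r)(-1)^{\langle\mathbf r,\mathbf x\rangle}\big]=\frac{a_1-a_0}{2k+2}.$$

The function $(-1)^{\langle\mathbf r,\mathbf x\rangle}$ is the character of $\operatorname{supp}\mathbf x$. By (2), with probability at least $n^{-3}/2$ we have $\mathbf x\ne\bot$ and the Fourier coefficient of $\Phi$ at $\operatorname{supp}\mathbf x$ has absolute value at least $n^{-3}/2$. The inverter applies Proposition 3 to $\Phi$ and returns a random member of the list, which has $O(n^6)$ members. ∎

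#### LWE digits have few sums

Put $\tau=\lfloor\kappa/(16\log h)\rfloor$. Choose $C_1$ and $c_1$ so that (1) implies
$$Q^\tau\ge2^hL,\qquad Q^\ell\le2^{\kappa/4},\qquad \ell\le h. \tag{3}$$

**Lemma 2.** *Suppose that $\xi_{ei}\equiv\langle\mathbf a_e,\mathbf s_i\rangle+\omega_{ei}\pmod Q$, where $\mathbf a_e,\mathbf s_i\in\mathbb Z_Q^\ell$ and the $\omega_{ei}$ are integers with $|\omega_{ei}|\le h$. Define $\mathbf w$ as in Algorithm 1. As $\mathbf x$ ranges over the vectors in $\{0,\pm1\}^N$ with $k$ nonzero entries, $\langle\mathbf w,\mathbf x\rangle$ takes at most $2^{\kappa/2}$ values.*

*Proof.* The sum is determined by the integers $S_i=\sum_ex_e\xi_{ei}$, $i\in[\tau]$. They satisfy $|S_i|<kQ$ and
$$S_i\equiv\Big\langle\sum_ex_e\mathbf a_e,\ \mathbf s_i\Big\rangle+\sum_ex_e\omega_{ei}\pmod Q .$$
The vector $\sum_ex_e\mathbf a_e$ is the same for all $i$ and has at most $Q^\ell$ values. Given this vector, each $S_i$ has at most $2kh+1$ residues, and at most $2k$ values for each residue. Since $k\le h$, the total is at most $Q^\ell h^{4\tau}\le2^{\kappa/2}$. ∎

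*Proof of Theorem 1.* If $\xi$ is uniform, then (3) shows that $\mathbf w$ is within total variation distance $N2^{-h}$ of uniform. By Lemma 1, Algorithm 1 accepts with probability at least $cn^{-10}$.

Now let the columns of $\xi$ be LWE samples with common vectors $\mathbf a_e$ and independent secrets $\mathbf s_i$. Since $\ell\le h$, all errors are at most $h$ in absolute value, except with probability $2^{-\Omega(h)}$. Condition on such a $\xi$, on $j$, and on the coins of the inverter. The sum then lies in a fixed set of at most $2^{\kappa/2}$ values. For each value $t$, Proposition 5 applies to $\varphi(Z)=\mathcal I_j(Z,\mathbf w,t)$. So Algorithm 1 accepts with probability at most $2^{-\kappa/2}+2^{-\Omega(h)}=o(n^{-10})$.

It remains to pass to a single secret. Choose $i\in[\tau]$ uniformly and place the $N$ challenge samples in column $i$. Fill the earlier columns with LWE samples for the same $\mathbf a_e$ and fresh secrets, and fill the later columns uniformly. The acceptance probabilities telescope, so the advantage is at least $cn^{-10}/\tau$. ∎

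*Proof of Theorem 2(i).* Lemma 1 holds for any running time. The sum has only $L$ values, so by Proposition 5 every inverter succeeds with probability at most $2^{b-\kappa}$. For $b\le\kappa/2$, this contradicts Lemma 1. ∎

Theorem 2(ii) is proved in Appendix A.3.

## 6 Recovery from consistent cycles

Consistency of cycles is a standard way to recognize clean edges [19, 20]. Near criticality, cycles of length $O(\varepsilon^{-1}\log n)$ suffice.

> **Algorithm 2** (Cycle search)
>
> **Input:** $A,u,v$.
> 1. Enumerate all paths of $G$ with at most $s_1=\lceil8\varepsilon^{-1}\ln n\rceil$ edges.
> 2. Let $\widehat H$ be the union of the consistent cycles with at most $s_1$ edges.
> 3. If $\widehat H$ has a path from $u$ to $v$, return its label sum and $f=1$. Otherwise return $\hat z=0$ and $f=0$.

*Proof of Theorem 3.* The expected number of paths and cycles considered is at most $n\sum_{s\le s_1}(CD)^s=2^{O(h\log n)}$. We abort if the number exceeds $n^2$ times this bound, which has probability at most $n^{-2}$. A cycle that contains an outlier is consistent with probability $1/L$. So for large $C_3$ we have $\widehat H\subseteq H$, except with probability $n^{-2}$.

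A given community has size $(1+O(m^{-1/3}))m$ with high probability. Proposition 1 then applies to it, with $\varepsilon$ replaced by $(1+o(1))\varepsilon$. By Markov's inequality, with high probability its conclusions hold in at least $\lceil K/2\rceil$ communities.

In such a community, take a breadth-first spanning tree of the largest component. Its fundamental cycles have at most $s_1$ edges, and they cover every edge of the component that lies on a cycle. Hence $\widehat H$ contains a cycle through at least $\varepsilon^2m$ nodes of the community.

It follows that $u$ and $v$ are connected in $\widehat H$ with probability $\Omega(K\varepsilon^4m^2/n^2)=\Omega(\varepsilon^4/K)$. When this happens and $\widehat H\subseteq H$, the rotation is correct and $\sigma_u=\sigma_v$. Both score bounds follow. ∎

## 7 Discussions and Conclusion

Under lattice assumptions, the group labels in the joint model can carry information that no efficient algorithm can use. At precision $b=\Theta(h)$ with a large enough constant, the clean cycles determine many relative rotations. Yet the equation imposed by each segment is as hard to detect as an LWE instance of dimension $\Theta(h/\log h)$.

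The method has three limits. First, it needs long unbranched paths, so it gives no superpolynomial bound for fixed $\varepsilon$. Singer's model on the complete graph is a natural place to look for one. Second, condition (1) requires $b=O(h^2/\log h)$. Some such limit is to be expected, because lattice reduction solves subset sum at very high precision [18]. Third, Lemmas 1 and 2 use commutativity. Whether synchronization over $\mathcal{SO}(3)$ is hard under a worst-case assumption remains open.

## Appendix A Proofs

Call $\sigma$ *balanced* if every community has at most $(1+\varepsilon)m$ nodes. By the Chernoff bound, this fails with probability at most $Ke^{-\varepsilon^2m/3}\le2^{-h}$. We also use that a fixed connected graph with $a$ vertices and $s$ edges lies in $H$ with probability $K^{1-a}p^s$.

### A.1 Proof of Proposition 4

Call a path or cycle of $H$ with $s$ edges *branching* if at least $s/(k+1)-3$ of its vertices have degree three or more in $B$. Put $s_0=\lceil20(k+1)\ln n\rceil$.

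**Lemma 3.** *Fix $U$, a balanced $\sigma$, and a path or cycle $\Gamma$ inside one community with $s\le s_0$ edges. Then*
$$(1+\varepsilon)^s\Pr(\Gamma\text{ is branching}\mid\sigma,\ \Gamma\subseteq H)\le Ce^{-s/(4(k+1))}.$$

*Proof.* Declare the vertices of $\Gamma$ and of $U$ *seen*. From each vertex of $\Gamma$ in turn, run a breadth-first search in $H-E(\Gamma)$. Query previously unqueried pairs one at a time, and declare each vertex reached to be seen. Stop the search and call it *successful* as soon as it has reached $\lceil\varepsilon^{-2}\rceil$ vertices or finds an edge to a vertex already seen. The second event is a *collision*.

Suppose that the search from $i$ is unsuccessful and that no earlier collision ended at $i$. Then the component of $i$ in $H-E(\Gamma)$ is a tree with no other vertex in $\Gamma\cup U$. All its other vertices are deleted in forming $B$, so $i$ does not have degree three or more in $B$. Each successful search has at most one collision. Hence the number of vertices of $\Gamma$ of degree three or more is at most twice the number of successes.

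We bound the probability of success given the past. At most $O(s_0\varepsilon^{-2})$ vertices are ever seen. So a collision has probability $O(s_0\varepsilon^{-4}p)=o(\varepsilon)$.

The size of the search is dominated by the size $Y$ of a Galton–Watson tree with offspring law $\mathrm{Bin}(m',p)$, where $m'=\lfloor(1+\varepsilon)m\rfloor$. The number $\beta=1-\mathbb Ee^{-\varepsilon^2Y}$ satisfies $1-\beta=e^{-\varepsilon^2}(1-p\beta)^{m'}$. Taking logarithms gives
$$\beta+\frac{\beta^2}{2}\le\varepsilon^2+\frac{m'p\beta}{1-p}\le\varepsilon^2+(1+4\varepsilon)\beta .$$
Thus $\beta\le9\varepsilon$, and $\Pr(Y\ge\varepsilon^{-2})\le\beta/(1-e^{-1})\le15\varepsilon$.

The number of successes is therefore dominated by $\mathrm{Bin}(s+1,16\varepsilon)$. By the exponential Markov inequality, $\Gamma$ is branching with probability at most
$$\exp\Big(28\varepsilon(s+1)-\frac{s}{2(k+1)}+\frac32\Big).$$
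The lemma follows because $29\varepsilon\le1/(4(k+1))$. ∎

*Proof of Proposition 4.* Consider a cycle in $F_0$ or, when $U=\{u,v\}$, a path from $u$ to $v$ in $F_0$. If it visits a plain vertex, it uses both edges at that vertex, so it contains the entire thread. It therefore avoids all long threads. Among any $k+1$ consecutive vertices on it, one is not plain. Since $|U|\le2$, it is branching, and so is each of its subpaths.

By Lemma 3, the probability that $\sigma$ is unbalanced or that $H$ has a branching path with $s_0$ edges is $O(n^{-4})$. The expected number of paths of $H$ from $u$ to $v$ with $s$ edges is at most $(1+\varepsilon)^s/n$. The expected number of cycles with $s$ edges is at most $K(1+\varepsilon)^s/(2s)$. Let $\Xi$ be the set of edges on cycles of $F_0$. Summing Lemma 3 over $s\le s_0$ gives
$$\Pr(u,v\text{ are connected in }F_0)=O(k/n)\ \text{ if }U=\{u,v\},\qquad \mathbb E|\Xi|=O(Kk).$$

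If $u$ and $v$ are not connected in $F_0$, then under $X_0$ the difference $\theta_u-\theta_v$ is uniform given the observation. Hence $\mathrm{Rot}\le O(k/n)+1/L=O(1/(\varepsilon n))$.

Now take the joint model with $p=q$ and $U=\emptyset$. Then $G$ is independent of $\sigma$. Given $(\sigma,G)$, the labels are uniform among those for which $\Xi$ is consistent. So the mutual information between $\sigma$ and $A$ is at most the entropy of $\Xi$. Listing the edges of $\Xi$ shows that this is $O(Kk\log n)$.

For $\lfloor n/2\rfloor$ disjoint pairs of nodes, the bits $\mathbf 1\{\sigma_u=\sigma_v\}$ are independent. Their mutual informations with $A$ therefore sum to $O(Kk\log n)$. Averaging over matchings, a random pair has mutual information $O(k\log n/m)$. The inequalities of Pinsker and Jensen give $\mathrm{Com}=O(\sqrt{k\log n/m})$. ∎

### A.2 Proof of Proposition 5

We show that many clean graphs in which $P$ is broken give the same information about the rest of the core.

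Let $B^-$ be $B$ with the interior vertices of $P$ deleted. The plain vertices of $B$ that lie in $B^-$ are $j$, $j'$, and the vertices outside $U$ of degree two in $B^-$. So $B^-,j,j'$ and $U$ determine all the other threads, and hence $F_{j-1}$.

Condition on $u,v$. Take a union bound over $j'$ and over the value of $\mathbf 1\{\sigma_u=\sigma_v\}$, which costs a factor $2n=2^{o(h)}$. It then suffices to prove, for fixed $j'$ and any function $\psi$, that the event
$$\mathcal E=\{\text{a segment }P\text{ runs from }j\text{ to }j',\text{ and }\psi(G,B^-)=E(P)\}$$
has probability $2^{-\Omega(h)}$.

**Lemma 4.** *Let $H'$ be obtained from $H$ by deleting edges incident to interior vertices of $P$, including at least one edge of $P$. Then $\mathrm{core}_{U\cup\{j,j'\}}(H')=B^-$.*

*Proof.* Write $B'$ for the left side. We have $B^-\subseteq H'$, and all vertices of $B^-$ outside $U\cup\{j,j'\}$ have degree at least two. So $B^-\subseteq B'$.

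In $B'\cup B$, all vertices outside $U$ have degree at least two. So $B'\subseteq B$. If $B'$ contained an interior vertex of $P$, it would contain both edges of $P$ at that vertex, and hence all of $P$. This is impossible because $P\not\subseteq H'$. ∎

Thus, on $\mathcal E$, the pair $(G,H')$ determines $E(P)$ through $\psi$.

**Singer's model.** Given $(G,H)\in\mathcal E$, turn any nonempty set of edges of $P$ into outliers. The resulting outcomes $(G,H')$ have total probability $(1+q/p)^k-1$ times that of $(G,H)$. Each determines $H=H'\cup P$. So the families obtained from different outcomes in $\mathcal E$ are disjoint, and
$$\Pr(\mathcal E)\le\frac1{D^k-1}=2^{-\Omega(h)}.$$

**The joint model.** Let $I$ be the set of the $\lfloor k/2\rfloor$ interior vertices of $P$ at odd distance from $j$ along $P$. No two of them are adjacent in $G$. Such an edge would be clean and would lie in $B$, contradicting that they are plain.

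For $i\in I$, let $d_i\ge2$ be its degree in $H$. Let $n_i$ be the number of communities that contain no neighbor of $i$ in $G$.

Given $(G,\sigma)\in\mathcal E$ with $\sigma$ balanced, choose a nonempty subset of $I$. Move each chosen vertex $i$ to one of its $n_i$ communities without a neighbor, and call the result $\sigma'$. The new clean graph is $H$ with all edges at moved vertices deleted. By Lemma 4, $(G,\sigma')$ determines $P$. It therefore determines $\sigma$, which is recovered by placing all of $P$ in the community of $j$.

We compare the probabilities of these outcomes. Moving $i$ turns $d_i$ clean edges into outliers, each contributing a factor $q/p\ge1/\gamma$. It also changes the probability of at most $5m$ non-edges, each by a factor of at least $1-2\gamma/m$. The total factor is at least $\rho^{d_i}$ for a constant $\rho\in(0,1)$. Hence the outcomes $(G,\sigma')$ have total probability at least $W-1$ times that of $(G,\sigma)$, where
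$$W=\prod_{i\in I}\big(1+\rho^{d_i}n_i\big).$$
The families are again disjoint. So for every $M>1$,
$$\Pr(\mathcal E,\ \sigma\text{ balanced},\ W\ge M)\le\frac1{M-1}. \tag{4}$$

It remains to show that $W$ is rarely small. Fix a path $P$ with $k$ edges that starts at $j$. Condition on a balanced $\sigma$, on $P\subseteq H$, and on the absence of edges inside $I$. The variables $d_i,n_i$ for $i\in I$ are then independent, since they depend on disjoint sets of pairs. Moreover, $d_i-2$ is dominated by $\mathrm{Bin}(\lfloor2m\rfloor,p)$, and $n_i$ dominates $\mathrm{Bin}(K-1,c)$.

With probability bounded below, $d_i=2$ and $n_i\ge1$. Also $1+\rho^{d_i}n_i\ge\rho^{d_i}(1+n_i)$, $\mathbb E\rho^{-d_i}=O(1)$, and $\mathbb E(1+n_i)^{-1}=O(1/K)$. Consequently, for a constant $c_*>0$ and all $K\ge2$,
$$\mathbb E\frac1{1+\rho^{d_i}n_i}\le\min\Big\{1-c,\ \frac CK\Big\}\le K^{-c_*}.$$
By Markov's inequality, $W<M$ has conditional probability at most $MK^{-c_*\lfloor k/2\rfloor}$. The expected number of paths of $H$ from $j$ with $k$ edges is at most $(1+\varepsilon)^k\le2$. Together with (4), this gives
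$$\Pr(\mathcal E)\le\frac1{M-1}+2MK^{-c_*\lfloor k/2\rfloor}+2^{-h}.$$
Take $M=K^{c_*k/4}$. Since $k\log K=\Theta(h)$, the right side is $2^{-\Omega(h)}$. ∎

### A.3 Proof of Theorem 2(ii)

Put $r_0=\lfloor\varepsilon^3m/2\rfloor$ and $J=\lceil K/2\rceil$. Call a subgraph of $G$ *rich* if it is connected and consistent, has at most $3\varepsilon^2m$ edges, and has cycle rank $r_0$.

The estimator searches, without using $u,v$, for $J$ vertex-disjoint rich subgraphs $R_1,\dots,R_J$. If $u$ and $v$ lie in the same $R_i$, it returns the label sum along a path between them in $R_i$.

The search succeeds with high probability. As in Section 6, the conclusions of Proposition 1 hold in at least $J$ communities. In each of them, delete edges on cycles from the 2-core of the largest component until its cycle rank is $r_0$.

**Step 1: with high probability, every rich $R$ has $\nu(R\cap H)\ge r_0/2$.** A connected graph of cycle rank $r_0$ is a spanning tree with $r_0$ further edges. By Cayley's formula, the expected number of such subgraphs of $G$ with at most $3\varepsilon^2m$ edges is at most
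$$\sum_{a\le3\varepsilon^2m}\binom naa^{a-2}(p+q)^{a-1}n^{2r_0}\le n^{2+2r_0}(CD)^{3\varepsilon^2m}=2^{O(hr_0)}.$$
Extend a spanning forest of $R\cap H$ to a spanning tree of $R$. Exactly $r_0-\nu(R\cap H)$ outliers lie outside this tree, and consistency prescribes each of their labels. If $\nu(R\cap H)<r_0/2$, then $R$ is consistent with probability at most $2^{-br_0/2}$. A union bound proves the claim when $C_2$ is large.

**Step 2: small subgraphs of $H$ have few cycles.** A *piece* is a connected subgraph of $H$ of minimum degree at least two. A piece with $s$ edges is *dense* if its cycle rank exceeds $\varepsilon s/24$. It is *small* if $s\le c_0\varepsilon^2m$. We claim that, for a suitable constant $c_0>0$, the cycle ranks of all small dense pieces have expected sum $O(K\log n)$.

Pieces of cycle rank one contribute at most $\sum_{s<24/\varepsilon}K(1+\varepsilon)^s/(2s)=O(K\log n)$.

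A small dense piece of cycle rank $r+1\ge2$ has at most $S=\min\{48r/\varepsilon,\ c_0\varepsilon^2m\}$ edges, and we may assume $S\ge r$. It is a subdivision of a connected multigraph of minimum degree at least three. This multigraph has at most $2r$ vertices and $3r$ edges. Choosing an unlabelled spanning tree and a multiset of $r+1$ further edges shows that there are at most $(Cr)^r$ such multigraphs. There are at most $(CS/r)^{3r}$ choices of edge lengths.

Each resulting graph with $s$ edges has at most $Km^{-r}(1+\varepsilon)^s\le Km^{-r}e^{48r}$ copies in $H$ in expectation. So the expected number of these pieces is at most
$$K\Big(\frac{CS^3}{r^2m}\Big)^r\le K(48^2Cc_0)^r\le K4^{-r},$$
if $c_0$ is small. Multiplying by $r+1$ and summing over $r$ proves the claim.

**Step 3: conclusion.** The components of the 2-cores of the graphs $R_i\cap H$ are disjoint pieces. They have at most $3J\varepsilon^2m$ edges in total. By Step 1, their cycle ranks sum to at least $Jr_0/2$.

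The pieces that are not dense contribute at most $J\varepsilon^3m/8=(1/4+o(1))Jr_0$. By Step 2, the small dense pieces contribute $o(Jr_0)$ with high probability. Each $R_i$ contributes at most $r_0$. Hence at least $J/5$ of the $R_i$ contain a piece that is not small.

Such a piece has at least $c_0\varepsilon^2m-r_0\ge c_0\varepsilon^2m/2$ vertices. Two of its vertices are joined by a clean path in $R_i$. Since $R_i$ is consistent, the estimator returns their true relative rotation. Therefore $\mathrm{Rot}=\Omega(J\varepsilon^4m^2/n^2)=\Omega(\varepsilon^4/K)$. ∎

### A.4 Proof of Remark 1

For the lower bounds, start from a discrete observation. Draw independent uniform $\phi_i\in\mathbb R/\mathbb Z$ and $\delta_{ij}\in[0,1/L)$. For $i<j$, replace $y_{ij}$ by
$$y_{ij}/L+\phi_i-\phi_j+\delta_{ij}.$$
This is exactly the continuous model with angles $\theta_i/L+\phi_i$.

In Lemma 1, let the test for rotations perform this conversion and accept if the estimate is within $n^2/L$ of $z/L+\phi_u-\phi_v$. Under $X_0$ it accepts with probability $O(k/n)+(2n^2+1)/L=O(1/(\varepsilon n))$. The rest of the proofs of Theorems 1 and 2(i) is unchanged, as is the treatment of $\mathrm{Com}$.

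For the upper bounds, call a subgraph consistent if each of its cycle sums is within $n/L$ of zero. Clean subgraphs remain consistent. Each constraint on an outlier now holds with probability at most $2n/L$ in place of $1/L$. This loss is absorbed because $h\gg\log n$.

Finally, two paths with the same endpoints differ by a sum of at most $2n/3$ cycles, and a clean path has error at most $n/L$. So every rotation counted as correct in the proofs of Theorems 2(ii) and 3 is within $n^2/L$ of the truth. ∎
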